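\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\g}{\bm{g}}
\newcommand{\p}{\bm{p}}
\newcommand{\e}{\bm{e}}
\newcommand{\n}{\bm{n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Global Curvature-Constrained Feedback Motion Planning with an Optimal Bound on Excess Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector fields can guide a forward-moving robot with minimum turning radius $\rho$ to a target configuration in the obstacle-free plane. However, recent curvature-constrained designs exclude some initial configurations and need a limit cycle of radius larger than $2\rho$.
In this paper, we remove both restrictions and determine the worst-case cost of continuous feedback in path length.
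First, for any radius $r>\rho$ and any $\varepsilon>0$, we construct an explicit continuous curvature field that is smooth away from the target and stays strictly below the curvature limit.
Next, we prove that the resulting static feedback brings the kinematic model from every initial configuration exactly to the target, along a path that exceeds the Euclidean distance by at most $(4\pi+\varepsilon)r$. Depending on the speed law, the robot passes through the target periodically, stops there in finite time, or converges to it under inputs that are $C^\infty$ everywhere.
Finally, we show that every forward-only planner that reaches the target and depends continuously on the initial configuration has a worst-case excess of at least $4\pi\rho$ over the shortest Dubins path. The optimal worst-case excess is therefore $4\pi\rho$, and the proposed feedback comes arbitrarily close to it.
\end{abstract}

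\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{ixed-wing} aircraft, gliders and cars in forward gear move along their heading and cannot turn more tightly than some radius $\rho$. Steering such a robot to a given position and orientation is a basic planning task. The shortest paths were characterized by Dubins \cite{dubins}. Kim and Cheong \cite{kim} proved that these paths exceed the Euclidean distance by at most $7\pi\rho/3$, and by at most $2\pi\rho$ for distant endpoints. However, the optimal steering command is a discontinuous function of the configuration, which motivates the search for continuous feedback.

Vector field (VF) methods supply feedback by assigning a desired heading to each position \cite{panagou,pothen}. Qiao \textit{et al.} \cite{qiao} design a curvature-constrained VF together with a saturated tracking law. Their main result \cite[Thm.~5]{qiao} is asymptotic convergence to a positive limit set containing the target, from all initial configurations outside a set of measure zero. Their curvature conditions force the limit cycle to have radius at least $6\rho$. Xiao \textit{et al.} \cite{xiao} strengthen this to exact finite-time arrival without saturation. Their result is again almost global, and their VF respects the curvature limit only for radii above $2\rho$. The more recent method of \cite{dival} reshapes the VF according to the initial configuration, so it does not yield a single static feedback.

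Global results are available when the goal is a circle. Smooth static laws make a circular motion globally asymptotically stable \cite{elhawwary}, even under the curvature limit and at radius exactly $\rho$ \cite{maillot}. By uniqueness of solutions, a robot that starts off this motion never meets the target configuration. Designs in polar coordinates aim at the configuration itself \cite{krstic,todorovski}, but these coordinates are singular at the target position, and the finite-time parking of a Dubins vehicle in \cite{krstic} is half-global.

Two difficulties stand in the way of exact arrival from everywhere. On the one hand, a law that reduces the heading error with respect to a planar VF must choose between turning left and right, and it cannot make this choice continuously for all headings. On the other hand, a forward-moving robot that narrowly misses the target has to make a further loop. A continuous law cannot avoid all such misses, so the question is how much length they must cost. To our knowledge, this question has not been answered.

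In this paper, we assign a curvature to each configuration, in place of a heading to each position. The contributions, all for the forward-only kinematic model without obstacles, are as follows:
\begin{itemize}
\item For every $r>\rho$, we construct a continuous curvature field whose integral curves all merge with a circle of radius $r$ through the target. The field is $C^\infty$ except at the target and stays strictly below the curvature limit.
\item We obtain static control laws with no exceptional initial configuration, thereby improving the convergence theorems of \cite{qiao,xiao}. For any prescribed $\varepsilon>0$, the path length is at most the Euclidean distance plus $(4\pi+\varepsilon)r$.
\item We prove that no planner with continuous dependence on the initial configuration can guarantee an excess below $4\pi\rho$, even relative to the Dubins path. This includes time-varying and dynamic feedback with that property. The two bounds match as $r\to\rho$ and $\varepsilon\to0$.
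\end{itemize}

Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:field} constructs the curvature field, and Section~\ref{sec:control} gives the control laws and the convergence theorem. Section~\ref{sec:lower} establishes the lower bound. Section~\ref{sec:compare} discusses earlier guarantees and the choice of parameters, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Kinematic Model and Problem Statement}\label{sec:model}

\subsection{Kinematics and Constraints}
A configuration is a pair $\g=(\p,\theta)$ in $\M=\mathbb{R}^2\times\mathbb{S}^1$, where $\mathbb{S}^1=\mathbb{R}/2\pi\mathbb{Z}$. Write $\e(\theta)=[\cos\theta,\sin\theta]^\intercal$ and $\n(\theta)=[-\sin\theta,\cos\theta]^\intercal$. A motion is \emph{admissible} if
\begin{equation}\label{eq:model}
\dot{\p}=v\,\e(\theta),\quad \dot\theta=\omega,\quad v\ge0,\quad |\omega|\le v/\rho,
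\end{equation}
with locally integrable inputs $v$ and $\omega$. Its length is $\int v\,\dd t$. Along a motion, we regard $\theta$ as a continuous real-valued function.

We choose the axes so that the target is $\g_d=(\p_d,0)$. Let $d(\g)=\|\p-\p_d\|$, and let $D(\g)\ge d(\g)$ be the Dubins distance, i.e., the least length of an admissible motion from $\g$ to $\g_d$.

\subsection{Problem Formulation}
The objective in \cite{qiao} is convergence to a positive limit set that contains $\g_d$. This set is $\{\g_d\}$ for a robot that can stop, and a closed orbit for a robot whose speed has a positive lower bound. We keep both cases and ask for more. We seek a continuous time-invariant feedback $(v,\omega)$ on all of $\M$ that satisfies \eqref{eq:model} and leads from \emph{every} $\g\in\M$ to $\g_d$ along a path of finite length $L(\g)$. Among such laws, we want the worst-case excess $\sup_{\g}(L(\g)-D(\g))$ to be as small as possible.

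\subsection{Design Framework}
Fix $r>\rho$. As in the circle stabilization literature \cite{elhawwary,maillot}, we follow the center of the left turning circle of radius $r$. Its normalized offset from the corresponding center at the target is
\begin{equation}\label{eq:c}
\bm{c}=(\p-\p_d)/r+\n(\theta)-\n(0).
\end{equation}
Define
\[
y=-\langle\bm{c},\n(\theta)\rangle,\quad z=\langle\bm{c},\e(\theta)\rangle,\quad \sigma=\|\bm{c}\|=\sqrt{y^2+z^2}.
\]
Then $(y,z,\theta)$ are smooth global coordinates on $\M$, and $\g_d=(0,0,0)$. The set $\Gamma=\{y=z=0\}$ is the counterclockwise circular motion of radius $r$ through $\g_d$.

We use steering laws of the form
\begin{equation}\label{eq:kappa}
\omega=v\,\kappa(\g),\qquad \kappa(\g)=\frac{1}{r\,(1+w(\g))},
\end{equation}
with $w>-1$. The robot always turns left, so $\theta$ can serve as the independent variable. Let a prime denote $\dd/\dd\theta$. From $\p'=r(1+w)\e$, $\e'=\n$ and $\n'=-\e$, we get $\bm{c}'=w\e$, and hence
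\begin{equation}\label{eq:osc}
y'=z,\qquad z'=-y+w.
\end{equation}
We call the solutions of \eqref{eq:osc} the \emph{integral curves} of $\kappa$. They do not depend on the speed, and their length element is $r(1+w)\,\dd\theta$. The task is thus to bring a harmonic oscillator to rest with an input that may be very large but only slightly negative.

\section{Curvature Field with Dynamic Gain}\label{sec:field}

In this section, we build $w$ from three terms and bound the turning and the length of the integral curves. The design smooths the left--straight--left path of \cite{dubins} and adds a terminal correction. Besides $r$, it has one parameter $\mu$, subject to
\begin{equation}\label{eq:mu}
0<\mu\le 1/10,\qquad (1-2\mu)\,r>\rho .
\end{equation}

We begin with a family of linear laws. For a scale $a>0$, let $Y_a=y/a^3$, $Z_a=z/a^2$ and
\begin{align}
V_a&=Y_a^2+Y_aZ_a+Z_a^2,\label{eq:V}\\
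\ell_a&=y-\frac{y}{a^2}-\frac{z}{a}=a^3Y_a-a(Y_a+Z_a).\label{eq:ell}
\end{align}
We abbreviate $Y_\mu,Z_\mu,V_\mu$ to $Y,Z,V$.

\begin{lemma}\label{lem:V}
The following hold for every $a>0$:
\begin{enumerate}
\item Each of $Y_a^2$, $Z_a^2$ and $(Y_a+Z_a)^2$ is at most $4V_a/3$. If $Y_aZ_a\le0$, then $V_a\le\max\{Y_a^2,Z_a^2\}$.
\item $3V_a\le-a\,\partial V_a/\partial a\le7V_a$.
\item If $a\le1/10$ and $V_a\le2$, then $|\ell_a|\le2a$.
\item Along \eqref{eq:osc}, with $a$ held fixed,
\begin{equation}\label{eq:Vdot}
V_a'=-V_a/a+(Y_a+2Z_a)(w-\ell_a)/a^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:V}.
\end{IEEEproof}

Let $\chi:\mathbb{R}\to[0,1]$ be the $C^\infty$ blending function that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and is given by
\[
\chi(x)=\Big[1+\exp\Big(\frac1{2-x}-\frac1{x-1}\Big)\Big]^{-1},\quad 1<x<2.
\]
Since $\chi(x)+\chi(3-x)=1$, we have $\int_0^\infty\chi=3/2$. Define a heading-dependent scale by
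\begin{equation}\label{eq:m}
m(\theta)=\frac19\int_0^{-\theta}\chi\Big(\frac{x}{6\mu}\Big)\dd x,\quad -2\pi<\theta<0,
\end{equation}
and extend it periodically to $\mathbb{R}\setminus2\pi\mathbb{Z}$. Then $0<m\le\mu$ and $|m'|\le1/9$. Moreover, $m=\mu$ on $(-2\pi,-12\mu]$ and $m=|\theta|/9$ on $[-6\mu,0)$.

The proposed curvature field is \eqref{eq:kappa} with $w=w_1+w_2+w_3$, where
\begin{subequations}\label{eq:w}
\begin{align}
w_1&=3\mu|Z|^3\,\chi(2|Y|)\,\big(1-\chi(-2Z)\big),\\
w_2&=\chi(V)\,\ell_\mu,\\
w_3&=\chi\big(8V_{m(\theta)}\big)\,\big(\ell_{m(\theta)}-\ell_\mu\big),
\end{align}
\end{subequations}
and $w_3=0$ for $\theta\in2\pi\mathbb{Z}$.

Where $w=0$, the robot turns on a circle of radius $r$ and $\bm{c}$ is constant. When its heading is nearly that of $-\bm{c}$, the term $w_1$ straightens the path and carries the robot toward $\Gamma$. The term $w_2$ contracts a tube around $\Gamma$. The term $w_3$ raises the gain as the heading approaches that of the target, and squeezes the inner part of this tube into the point $\g_d$.

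\begin{theorem}[Regularity and Curvature Bound]\label{thm:reg}
Under \eqref{eq:mu}, the field defined by \eqref{eq:kappa} and \eqref{eq:w} has the following properties:
\begin{enumerate}
\item $w_1\ge0$ and $|w_2+w_3|\le2\mu$, so that
\begin{equation}\label{eq:kbound}
0<\kappa(\g)\le\frac1{(1-2\mu)r}<\frac1\rho,\quad\forall\g\in\M;
\end{equation}
\item $\kappa$ is continuous on $\M$ and $C^\infty$ on $\M\setminus\{\g_d\}$;
\item for every initial condition at $\theta=\theta_0$, system \eqref{eq:osc} has exactly one solution on $[\theta_0,\infty)$, and $\Gamma$ is forward invariant.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

The next theorem shows that slightly more than two full turns always suffice, however far away the robot starts.

\begin{theorem}[Turning and Length of Integral Curves]\label{thm:curves}
Under \eqref{eq:mu}, the integral curve from any $\g\in\M$ reaches $\g_d$ after a heading change of at most $4\pi+29\mu$, and stays on $\Gamma$ afterward. Its length up to the first arrival at $\g_d$ satisfies
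\begin{equation}\label{eq:upper}
L(\g)\le d(\g)+(4\pi+151\mu)\,r .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:curves}.
\end{IEEEproof}

\begin{remark}
Reaching a point exactly with a growing gain and a bounded input is a known device. It appears in Korobov's controllability function method \cite{korobov}, in prescribed-time regulation \cite{song}, and in the inverse-distance gains of \cite{krstic}. Here the remaining heading change plays the role of the remaining time. The growing gain is confined to the cusp $\{V_m<1/4\}$, which makes $\kappa$ continuous at $\g_d$ and smooth elsewhere.
\end{remark}

\section{Saturation-Free Control Laws}\label{sec:control}

Since the field is defined on the configuration space, the robot lies on an integral curve from the start, and no tracking error has to be removed. It remains to choose the speed. Let $v_{\max}>0$ and
\[
q=y^2+z^2+1-\cos\theta,
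\]
which is smooth and vanishes only at $\g_d$. We consider three speed laws:
\begin{itemize}
\item[(a)] $v$ is any continuous function from $\M$ to $[v_{\min},v_{\max}]$, where $v_{\min}>0$;
\item[(b)] $v=v_{\max}\tanh\big(q+\sqrt{\max\{0,-\sin\theta\}}\big)$;
\item[(c)] $v=v_{\max}\exp(-1/q)$, with $v(\g_d)=0$.
\end{itemize}
The first suits a fixed-wing aircraft, and the other two suit a robot that can stop.

\begin{theorem}[Global Convergence to the Target]\label{thm:main}
Let $r>\rho$, let $\mu$ satisfy \eqref{eq:mu}, and let $\omega$ be given by \eqref{eq:kappa} and \eqref{eq:w} with one of the speed laws (a)--(c). The feedback $(v,\omega)$ is continuous on $\M$ and obeys the strict curvature bound \eqref{eq:kbound}. Closed-loop solutions exist and are unique for $t\ge0$, and $\Gamma$ is Lyapunov stable. For every initial configuration $\g_0\in\M$, with $L(\g_0)$ as in Theorem~\ref{thm:curves}, the following hold:
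\begin{enumerate}
\item Under (a), the robot reaches $\g_d$ by the time $L(\g_0)/v_{\min}$. It then stays on $\Gamma$ and returns to $\g_d$ after each further length $2\pi r$.
\item Under (b), the robot reaches $\g_d$ in finite time and remains there.
\item Under (c), both $v$ and $\omega$ are $C^\infty$ on all of $\M$, and $\g(t)\to\g_d$ as $t\to\infty$.
\end{enumerate}
In each case, the path from $\g_0$ to $\g_d$ has length $L(\g_0)\le d(\g_0)+(4\pi+151\mu)r$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The range $r>\rho$ is the largest possible under a strict curvature bound, since $\kappa=1/r$ on $\Gamma$. The single nonsmooth point cannot be removed either when $v_{\min}>0$. Indeed, under a locally Lipschitz static feedback, the configurations that reach $\g_d$ in finite time all lie on one orbit.
\end{remark}

\begin{remark}
Under (b) and (c), the target is globally attractive but not Lyapunov stable, because a robot on $\Gamma$ just past $\g_d$ travels around the whole circle. Thus the theorem is consistent with Brockett's obstruction \cite{brockett}.
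\end{remark}

\section{Optimality of the Length Bound}\label{sec:lower}

The constant $4\pi$ in \eqref{eq:upper} might seem to be the price of always turning left. In this section, we show that it is forced by continuity. We also allow a terminal tolerance $\delta\in[0,1]$, with target set
\[
\mathcal{G}_\delta=\{\g\mid\|\p-\p_d\|\le\delta\rho,\ |\theta|\le\delta\}.
\]

\begin{definition}\label{def:planner}
A \emph{continuous planner with tolerance $\delta$} assigns to each $\g\in\M\setminus\mathcal{G}_\delta$ a horizon $T(\g)\in(0,\infty]$ and an admissible motion $\Phi(\cdot,\g)$ on $[0,T(\g))$, starting at $\g$ and of length $L(\g)\le\infty$, such that:
\begin{enumerate}
\item the set $\{(t,\g)\mid t<T(\g)\}$ is open in $[0,\infty)\times(\M\setminus\mathcal{G}_\delta)$, and $\Phi$ is continuous on it;
\item if $L(\g)<\infty$, then the end configuration $\lim_{t\to T(\g)}\Phi(t,\g)$ belongs to $\mathcal{G}_\delta$.
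\end{enumerate}
\end{definition}

Neither $T$ nor $L$ is assumed to be continuous, and the robot may turn both ways or pause. Consider a static, time-varying or dynamic feedback whose solutions exist and depend continuously on the initial configuration as long as they have not met $\mathcal{G}_\delta$. With $T$ the first hitting time of $\mathcal{G}_\delta$, possibly infinite, it satisfies the first condition. The second condition only says that the robot does not come to rest away from the target.

\begin{theorem}[Lower Bound for Continuous Planners]\label{thm:lower}
Consider any continuous planner with tolerance $\delta\in[0,1]$. For every $R\ge10\rho$, there is a configuration $\g_*$ with $d(\g_*)=R$ such that
\begin{equation}\label{eq:lower}
L(\g)>D(\g)+\Big(4\pi-5\delta-\frac{310\rho}{R}\Big)\rho
\end{equation}
for all $\g$ in a neighborhood of $\g_*$ in $\M$.
\end{theorem}
\begin{IEEEproof}
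See Appendix~\ref{app:lower}.
\end{IEEEproof}

The configurations at distance $R$ form a torus. From some of them, the robot only just reaches the target, and neighboring motions need an extra loop. From others, the robot faces the wrong way in the middle of its trip. Each event costs about $2\pi\rho$, and the topology of the torus forces both to occur for the same initial configuration.

\begin{corollary}[Optimal Excess Length]\label{cor:opt}
With the infima taken over all continuous planners with tolerance $0$,
\[
\inf\sup_{\g\ne\g_d}\big(L-D\big)=\inf\sup_{\g\ne\g_d}\big(L-d\big)=4\pi\rho .
\]
For $0<\mu\le1/10$ and $r=(1+3\mu)\rho$, the static feedback of Theorem~\ref{thm:main} satisfies $L\le d+(4\pi+235\mu)\rho$ on $\M$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\begin{remark}
The topological step is the classical Lusternik--Schnirelmann covering argument for the torus. Arguments of this kind are used to count the continuous rules needed for motion planning \cite{farber}, including planning along shortest paths \cite{recio}. Here the argument yields a sharp loss in length. Continuity is essential, since the Dubins paths themselves have $L=D$. In particular, Theorem~\ref{thm:lower} does not cover laws whose motions are undefined or discontinuous on an exceptional set.
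\end{remark}

\section{Comparison and Parameter Selection}\label{sec:compare}

Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with the closest curvature-constrained results. The radius for \cite{qiao} follows from the conditions $r_2-r_1\ge3\rho$ and $r_1\ge r_2/2$ of its Theorem~1, where $r_2$ is the radius of the limit cycle. The curvature of the VF in \cite[Prop.~2]{xiao} has supremum $2(1+\gamma)/r$, where $\gamma>0$ is a gain. The law in \cite{maillot} covers the endpoint $r=\rho$, which ours does not, but its convergence is asymptotic.

\begin{table}[!ht]
\centering
\caption{Guarantees under the Curvature Constraint}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Initial states} & \textbf{Arrival} & \textbf{Radius}\\ \hline
Maillot \textit{et al.} \cite{maillot} & all & asymptotic & $r\ge\rho$\\ \hline
Qiao \textit{et al.} \cite{qiao} & almost all & asymptotic & $r\ge6\rho$\\ \hline
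Xiao \textit{et al.} \cite{xiao} & almost all & finite time & $r>2\rho$\\ \hline
Theorem~\ref{thm:main}, (a), (b) & all & finite time & $r>\rho$\\ \hline
\end{tabular}
\end{table}

Given $r>\rho$ and $\varepsilon>0$, any $\mu\le\varepsilon/151$ satisfying \eqref{eq:mu} gives an excess of at most $(4\pi+\varepsilon)r$. If the radius is free, Corollary~\ref{cor:opt} suggests $r=(1+3\mu)\rho$. At constant speed $v$, the arrival time is then within $(4\pi+235\mu)\rho/v$ of the minimum time, uniformly on $\M$.

This accuracy comes from high gain. The term $w_1$ acts only where $|y|<\mu^3$, so the curvature changes quickly there. Our guarantees concern exact state feedback in continuous time. They do not cover steering-rate limits, sampling or measurement noise, and we report no simulations or experiments.

\section{Conclusions}\label{sec:conclusion}

In this paper, we have shown that a continuous static feedback can take a forward-moving robot with bounded curvature from every configuration in the free plane exactly to its target. The limit circle can have any radius above the minimum turning radius, and the steering never saturates. The worst-case excess length can be made arbitrarily close to $4\pi\rho$, and no continuous planner can guarantee less. It remains to find the optimal excess when the steering rate is also bounded, or when a larger limit circle is prescribed.

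\appendices
\section{Proof of Lemma~\ref{lem:V}}\label{app:V}

The first claim follows from
\begin{align*}
4V_a&=3Y_a^2+(Y_a+2Z_a)^2=3Z_a^2+(2Y_a+Z_a)^2\\
&=3(Y_a+Z_a)^2+(Y_a-Z_a)^2
\end{align*}
and $|Y_aZ_a|\ge\min\{Y_a^2,Z_a^2\}$. For the second,
\[
-a\frac{\partial V_a}{\partial a}=6Y_a^2+5Y_aZ_a+4Z_a^2=5V_a+Y_a^2-Z_a^2,
\]
and $|Y_a^2-Z_a^2|\le4V_a/3$. For the third, \eqref{eq:ell} gives $|\ell_a|\le a(1+a^2)\sqrt{8/3}\le2a$. Finally, \eqref{eq:osc} reads
\begin{equation}\label{eq:scaled}
Y_a'=\frac{Z_a}{a},\qquad Z_a'=-\frac{Y_a+Z_a}{a}+\frac{w-\ell_a}{a^2}.
\end{equation}
Since $(2Y_a+Z_a)Z_a-(Y_a+2Z_a)(Y_a+Z_a)=-V_a$, we obtain \eqref{eq:Vdot}.

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Since $m\le\mu$, Lemma~\ref{lem:V} gives $V\le V_m$. The same lemma and \eqref{eq:w} then yield
\begin{align}
w_1\ne0&\ \Rightarrow\ |Y|<1,\ \ Z<-\tfrac12,\ \ V>\tfrac3{16},\label{eq:supp1}\\
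w_3\ne0&\ \Rightarrow\ V\le V_m<\tfrac14,\ \ |y|\le m^3,\ \ |z|\le m^2.\label{eq:supp3}
\end{align}
In addition, $w_3=0$ unless $\theta\in(-12\mu,0)$ modulo $2\pi$.

1) Clearly $w_1\ge0$. If $w_3=0$, then $|w_2+w_3|=\chi(V)|\ell_\mu|\le2\mu$ by Lemma~\ref{lem:V}. If $w_3\ne0$, then $\chi(V)=1$, so $w_2+w_3$ is a convex combination of $\ell_\mu$ and $\ell_m$. Both are bounded in magnitude by $2\mu$, by \eqref{eq:supp3} and Lemma~\ref{lem:V}. This proves \eqref{eq:kbound}.

2) The terms $w_1$ and $w_2$ are smooth on $\M$, because $\chi(2|Y|)$ is constant near $Y=0$ and $w_1$ vanishes near $Z=0$. The term $w_3$ is smooth for $\theta\notin2\pi\mathbb{Z}$. It vanishes for small $\theta\ge0$, and $m\to0$ as $\theta\to0^-$. By \eqref{eq:supp3}, it therefore vanishes near every point $(y,z,0)\ne\g_d$. At $\g_d$ it is continuous, since $|w_3|\le2m+|\ell_\mu|$ for small $\theta<0$, and this bound tends to zero as $\g\to\g_d$.

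3) Solutions exist locally by Peano's theorem. By \eqref{eq:supp1} we have $zw_1\le0$, so $(\sigma^2)'=2zw\le4\mu\sigma$, and solutions extend to $[\theta_0,\infty)$. The function $w$ is locally Lipschitz on each set $\mathbb{R}^2\times[2k\pi,2(k+1)\pi)$. Hence solutions are forward unique on each such interval, and continuity determines their value at its right end. Since $w=0$ on $\Gamma$, the function $y=z=0$ is a solution, and $\Gamma$ is forward invariant.

\section{Proof of Theorem~\ref{thm:curves}}\label{app:curves}

Consider the solution that starts from $\g$ at $\theta=\theta_0$. We first show that it enters the tube $\{V\le1\}$, then that it reaches $\g_d$, and finally we estimate its length.

\emph{1) Entry into the tube.}
Suppose that $V>1$ on $[\theta_0,\theta_0+\Lambda]$. We show that $\Lambda<2\pi+14\mu$. On this interval $w_3=0$ and $\sigma>0$. Write $y=\sigma\sin\varphi$ and $z=\sigma\cos\varphi$ with $\varphi$ continuous. By \eqref{eq:osc},
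\[
\varphi'=1-yw/\sigma^2 .
\]
Let $\alpha=\arctan(2\mu)$ and $J_k=(k\pi-\alpha,k\pi)$. Since $\tan\varphi=\mu Y/Z$, the angle $\varphi$ lies in some $J_k$ exactly when
\begin{equation}\label{eq:cone}
YZ<0\quad\text{and}\quad|Y|<2|Z|.
\end{equation}
If $yw_1>0$, then \eqref{eq:cone} holds by \eqref{eq:supp1}. If $yw_2>0$, then
\[
y\ell_\mu=-\mu^4\big((1-\mu^2)Y^2+YZ\big)>0,
\]
which also implies \eqref{eq:cone}. Thus $\varphi'\ge1$ whenever $\varphi\notin\bigcup_kJ_k$. In particular, $\varphi$ crosses the endpoints of each $J_k$ only upward, and visits each $J_k$ at most once.

During a visit to $J_k$, the quantity $|Y|$ strictly decreases, because $Y'=Z/\mu$. While $|Y|\ge2$, we have $V\ge3$, $w=0$ and $\varphi'=1$, so this part of the visit lasts at most $\alpha$. Moreover, $1<V\le\max\{Y^2,Z^2\}\le4Z^2$ throughout the visit, so $|Y'|>1/(2\mu)$. The part with $|Y|<2$ therefore lasts at most $4\mu$. In total, a visit lasts at most $\alpha+4\mu$.

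Next, we show that $\varphi$ cannot run through $J_1$ from $\pi-\alpha$ to $\pi$. At $\varphi=\pi-\alpha$ we have $Y=-2Z>0$ and $1<V\le Y^2$, while $Y=0$ at $\varphi=\pi$. Such a passage would thus contain an interval on which $Y$ decreases from $1/2$ to $0$ and $Z<0$. On that interval, $1<V\le\max\{Y^2,Z^2\}$ forces $Z<-1$. Hence $w_1=3\mu|Z|^3$ and $\ell_\mu>0$, and
\[
\mu Z'=-\mu^2Y+w/\mu\ge-\mu^2Y+3|Z|^3\ge2|Z|^3 .
\]
It follows that
\[
(1/|Z|)'=Z'/Z^2\ge2|Z|/\mu=-2Y'.
\]
So $1/|Z|$ increases by at least $1$, which is impossible because it stays in $(0,1)$.

Now choose $\varphi(\theta_0)\in(-\pi-\alpha,\pi-\alpha]$. Then $\varphi$ remains in $(-\pi-\alpha,\pi)$. This range consists of $J_{-1}$, $J_0$, $J_1$ and two closed intervals of length $\pi-\alpha$ on which $\varphi'\ge1$. Since $\alpha<2\mu$,
\[
\Lambda\le2(\pi-\alpha)+3(\alpha+4\mu)<2\pi+14\mu .
\]
Consequently, $V(\theta_1)\le1$ for some $\theta_1\in[\theta_0,\theta_0+2\pi+14\mu]$.

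\emph{2) Exact arrival.}
Wherever $V\le1$ and $w_3=0$, we have $w-\ell_\mu=w_1$. Also, $(Y+2Z)w_1\le0$ by \eqref{eq:supp1}. At such points \eqref{eq:Vdot} gives
\begin{equation}\label{eq:decay}
V'\le-V/\mu .
\end{equation}
By \eqref{eq:supp3}, this applies whenever $V=1$. Hence $V\le1$ for all $\theta\ge\theta_1$.

Let $\theta_2$ be the smallest multiple of $2\pi$ with $\theta_2\ge\theta_1+15\mu$. On $[\theta_2-15\mu,\theta_2-12\mu]$ we have $m=\mu$ and $w_3=0$. By \eqref{eq:decay}, $V_m=V\le\exp(-3)<1/8$ at $\theta_2-12\mu$.

Wherever $V_m\le1/8$, we have $V\le1/8$, so $w_1=0$ by \eqref{eq:supp1} and $w=\ell_m$. By Lemma~\ref{lem:V}, at such points
\[
\frac{\dd}{\dd\theta}V_{m(\theta)}\le-\frac{V_m}{m}+\frac{7|m'|V_m}{m}\le0 .
\]
Thus $V_m<1/8$ on all of $[\theta_2-12\mu,\theta_2)$, and there $|y|\le m^3$ and $|z|\le m^2$. Since $m\to0$ as $\theta\to\theta_2^-$, the solution is at $\g_d$ when $\theta=\theta_2$. By Theorem~\ref{thm:reg}, it stays on $\Gamma$ after any visit to $\g_d$. The heading change satisfies
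\begin{equation}\label{eq:Theta}
\Theta:=\theta_2-\theta_0\le4\pi+29\mu .
\end{equation}

\emph{3) Length.}
By Theorem~\ref{thm:reg},
\begin{equation}\label{eq:len1}
\frac{L(\g)}{r}\le(1+2\mu)\Theta+\int_{\theta_0}^{\theta_2}w_1\,\dd\theta .
\end{equation}
To bound the integral, define
\[
H(\sigma)=\sigma+\mu^2\arctan\frac{\sigma}{\mu^2},\quad
h(\sigma)=\frac{\dd H}{\dd\sigma}=1+\frac{\mu^4}{\mu^4+\sigma^2}.
\]
Where $w_1\ne0$, \eqref{eq:supp1} gives $|y|<\mu^3$ and $z<-\mu^2/2$. There $\mu^4+\sigma^2\le6z^2$, and
\[
\frac{\sigma}{|z|}\le1+\frac{y^2}{2z^2}\le1+\frac{\mu^4}{6z^2}\le h(\sigma).
\]
Since $h\le2$ and $|w_2+w_3|\le2\mu$, it follows that
\[
\frac{\dd}{\dd\theta}H(\sigma)=h(\sigma)\frac{zw}{\sigma}\le-w_1+4\mu
\]
as long as $\sigma>0$. Once $\sigma$ vanishes, both $\sigma$ and $w_1$ remain zero. Integration gives
\begin{equation}\label{eq:len2}
\int_{\theta_0}^{\theta_2}w_1\,\dd\theta\le\sigma(\theta_0)+\frac{\pi\mu^2}{2}+4\mu\Theta .
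\end{equation}
By \eqref{eq:c} and $\n(0)=\n(\theta_2)$, we have $\sigma(\theta_0)\le d(\g)/r+2|\sin(\Theta/2)|$. Combining this with \eqref{eq:len1} and \eqref{eq:len2} yields
\[
\frac{L(\g)-d(\g)}{r}\le\Theta+2\Big|\sin\frac\Theta2\Big|+6\mu\Theta+\frac{\pi\mu^2}{2}.
\]
The function $\Theta+2|\sin(\Theta/2)|$ is nondecreasing, so by \eqref{eq:Theta} it is at most $4\pi+58\mu$. For $\mu\le1/10$, we also have $6\Theta+\pi\mu/2\le24\pi+17.4+\pi/20<93$. This proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Continuity of the feedback and the curvature bound follow from Theorem~\ref{thm:reg}.

\emph{1) Solutions and convergence.}
Let $G(s)$ be the integral curve from $\g_0$, parametrized by length. It is defined for all $s\ge0$, because $\dd s/\dd\theta=r(1+w)>\rho$. While $v>0$, any closed-loop solution has $\dot\theta>0$ and can be parametrized by $\theta$. By Theorem~\ref{thm:reg}, it equals $G(s(t))$, where $s(t)$ is uniquely determined by
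\begin{equation}\label{eq:time}
t=\int_0^{s(t)}\frac{\dd s}{v(G(s))}.
\end{equation}
Conversely, \eqref{eq:time} defines a solution. Under (a), this holds for all $t\ge0$, and the first claim follows from Theorem~\ref{thm:curves}.

Under (b) or (c), the function $v(G(s))$ is continuous and positive on $[0,L(\g_0))$. Hence $s(t)$ increases to $L(\g_0)$ in finite or infinite time. Under (b) the time is finite, because just before arrival we may take $\theta\to0^-$, and then $\dot\theta\ge C_1\sqrt{|\theta|}$ for some $C_1>0$.

No solution can leave $\g_d$ under (b) or (c). Indeed, $\theta$ is nondecreasing, so it lies in $[0,\pi]$ for a short time after any visit to $\g_d$. There $v\le v_{\max}q$ for both laws. Thus $|\dot q|\le C_2q$ for some constant $C_2$, and Gronwall's inequality gives $q=0$. This proves uniqueness and the convergence claims.

\emph{2) Smoothness under (c).}
The speed is smooth on $\M$, and $\omega$ is smooth away from $\g_d$. For $-6\mu<\theta<0$, we have $m=|\theta|/9$, so $V_m$ and $\ell_m$ are polynomials in $y$, $z$ and $1/\theta$. All derivatives of $\chi$ are bounded. Near $\g_d$, each partial derivative of $w_3$ is therefore $O(|\theta|^{-N})$ for some $N$.

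On the support of $w_3$ near $\g_d$, \eqref{eq:supp3} gives $q\le m^6+m^4+\theta^2/2\le\theta^2$. Since $1+w\ge4/5$, each partial derivative of $\kappa$ grows at most like a power of $1/q$. The factor $\exp(-1/q)$ then makes every partial derivative of $\omega=v\kappa$ tend to zero at $\g_d$. Hence $\omega\in C^\infty(\M)$.

\emph{3) Stability of $\Gamma$.}
The quantity $\sigma$ is comparable to the distance from $\Gamma$, and closed-loop solutions move along integral curves. Suppose that $\Gamma$ is not stable. Then there are integral curves whose initial values of $\sigma$ tend to zero and along which $\sigma$ attains a fixed positive value. By Theorem~\ref{thm:curves}, this happens within a heading change of $4\pi+29\mu$. All but finitely many of these curves start in the compact set $\{V\le1\}$, which is forward invariant by Appendix~\ref{app:curves}. By the Arzel\`a--Ascoli theorem and the continuity of $w$, a subsequence converges to a solution of \eqref{eq:osc} that starts on $\Gamma$ and leaves it. This contradicts Theorem~\ref{thm:reg}.

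\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We rescale lengths so that $\rho=1$. For $\p\ne\p_d$, let $\beta(\g)\in\mathbb{S}^1$ be the direction of $\p_d-\p$. The initial and target headings relative to this direction are $\psi_0=\theta-\beta$ and $\psi_1=-\beta$. Let $f$ be the $2\pi$-periodic function with $f(x)=|x|-\sin|x|$ on $[-\pi,\pi]$. It is $2$-Lipschitz, its derivative has magnitude $1-\cos x$ almost everywhere, and
\begin{equation}\label{eq:f}
0\le f(x)\le f(\pi)=\pi,\qquad f(x)\le\pi(1-\cos x).
\end{equation}
We compare both $D$ and $L$ with the continuous function
\[
B(\g)=d(\g)+f(\psi_0)+f(\psi_1).
\]

\begin{lemma}\label{lem:D}
If $d=d(\g)\ge6$, then $D(\g)\le B(\g)+8\pi/d$.
\end{lemma}
\begin{IEEEproof}
Measure headings from the direction $\beta$, and represent $\psi_0,\psi_1$ in $[-\pi,\pi]$. For $|x|\le x_0:=\arcsin(4/d)$, take an arc of unit radius along which the heading goes monotonically from $\psi_0$ to $x$, and another from $x$ to $\psi_1$. The sum $\bm{b}(x)$ of their displacements is continuous in $x$, and $\|\bm{b}(x)\|\le4$. The function
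\[
\langle d\,\e(0)-\bm{b}(x),\n(x)\rangle=-d\sin x-\langle\bm{b}(x),\n(x)\rangle
\]
is nonnegative at $-x_0$ and nonpositive at $x_0$, so it vanishes at some $x$. For this $x$, we have $d\,\e(0)-\bm{b}(x)=l\,\e(x)$, where
\[
l=d\cos x-\sin|x-\psi_0|-\sin|\psi_1-x|
\]
is at least $\sqrt{d^2-16}-2>0$. The two arcs, joined by a segment of length $l$, form an admissible path from $\g$ to $\g_d$. With $F(t)=t-\sin t$, its length is
\[
d\cos x+F(|x-\psi_0|)+F(|\psi_1-x|).
\]
Since $F$ is $2$-Lipschitz, this is at most $B(\g)+4x_0\le B(\g)+8\pi/d$.
\end{IEEEproof}

Let $\Delta(s,\g)\in\mathbb{R}$ be the heading change over the first $s$ units of length of the planned motion from $\g$. Since $|\omega|\le v$, it is well defined and $1$-Lipschitz in $s$. It extends to $s=L(\g)$ when this length is finite.

\begin{lemma}\label{lem:cont}
If $\g_j\to\g$ and $0\le s<L(\g)$, then $s<L(\g_j)$ for large $j$, and $\Delta(s,\g_j)\to\Delta(s,\g)$. In particular, $L$ is lower semicontinuous.
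\end{lemma}
\begin{IEEEproof}
Fix $t<T(\g)$. By Definition~\ref{def:planner}, the motions from $\g_j$ are defined on $[0,t]$ for large $j$, and converge uniformly there to the motion from $\g$. So do their real-valued heading changes. Let $A_j(t)$ and $A(t)$ be the lengths traveled by time $t$.

Given $\eta\in(0,\pi/2)$, partition $[0,t]$ by points $t_i$ so that, for $\g$ and all $\g_j$ with $j$ large, the heading on the $i$th piece is within $\eta$ of a constant $\bar\theta_i$. For each of these motions, the sum
\[
\sum_i\big\langle\p(t_i)-\p(t_{i-1}),\e(\bar\theta_i)\big\rangle
\]
lies between $\cos\eta$ times the length traveled and that length. The sums for $\g_j$ converge to the sum for $\g$. As $\eta$ is arbitrary, $A_j(t)\to A(t)$.

Taking $t$ with $A(t)>s$ proves the first claim. Taking $t$ with $A(t)=s$ gives $\Delta(A_j(t),\g_j)\to\Delta(s,\g)$. The second claim follows, since $\Delta(s,\g_j)$ differs from $\Delta(A_j(t),\g_j)$ by at most $|s-A_j(t)|$.
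\end{IEEEproof}

Fix $R\ge10$ and consider the torus $\mathcal{T}=\{\g\mid d(\g)=R\}$, on which $(\theta,\psi_0)\in\mathbb{S}^1\times\mathbb{S}^1$ are global coordinates. Let $E=\sup_{\mathcal{T}}(L-B)$. We claim that
\begin{equation}\label{eq:E}
E\ge4\pi-5\delta-280/R .
\end{equation}
To prove this, we may assume that $E\le4\pi$. Put $S=(R-1)/2$. Then, on $\mathcal{T}$, every motion has finite length and ends in $\mathcal{G}_\delta$, and
\begin{equation}\label{eq:Lrange}
2S\le L\le R+6\pi .
\end{equation}

\emph{1) An extra loop at the target.}
For $\g\in\mathcal{T}$, let $\zeta(\g)\in[-\delta,\delta]$ represent the final heading. The real number
\[
\tilde\theta(\g)=\zeta(\g)-\Delta(L(\g),\g)
\]
is congruent to the initial heading $\theta$ modulo $2\pi$. Let $\mathcal{Z}$ be the set of discontinuities of $\tilde\theta:\mathcal{T}\to\mathbb{R}$. Locally, $\tilde\theta$ is a continuous function plus a function with values in $2\pi\mathbb{Z}$. Hence $\mathcal{Z}$ is closed, and for each $\g\in\mathcal{Z}$ there are $\g_j\to\g$ in $\mathcal{T}$ with $\liminf_j|\tilde\theta(\g_j)-\tilde\theta(\g)|\ge2\pi$. For $s<L(\g)$ and large $j$,
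\begin{align*}
|\tilde\theta(\g_j)-\tilde\theta(\g)|\le{}&2\delta+(L(\g_j)-s)+(L(\g)-s)\\
&+|\Delta(s,\g_j)-\Delta(s,\g)|.
\end{align*}
Let $j\to\infty$, using Lemma~\ref{lem:cont}, and then let $s\to L(\g)$. We obtain $\liminf_jL(\g_j)\ge L(\g)+2\pi-2\delta$. Since $B$ is continuous,
\begin{equation}\label{eq:Zbound}
E\ge L(\g)-B(\g)+2\pi-2\delta,\quad\forall\g\in\mathcal{Z}.
\end{equation}

\emph{2) A reversed heading on the way.}
Define
\[
\mathcal{K}=\{\g\in\mathcal{T}\mid\psi_0+\Delta(S,\g)\equiv\pi\ (\mathrm{mod}\ 2\pi)\}.
\]
By \eqref{eq:Lrange} and Lemma~\ref{lem:cont}, $\Delta(S,\cdot)$ is continuous on $\mathcal{T}$, so $\mathcal{K}$ is closed. Take $\g\in\mathcal{K}$, and write $L=L(\g)$, $\psi(s)=\psi_0+\Delta(s,\g)$ and
\[
I=\int_0^L\big(1-\cos\psi(s)\big)\dd s .
\]
The integral of $\cos\psi$ is the displacement in the direction $\beta$, which is within $\delta$ of $R$. Thus $|I-(L-R)|\le\delta$, and $I\le6\pi+1<20$.

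Let $s_1$ and $s_2$ minimize $1-\cos\psi$ on $[0,S]$ and $[S,2S]$, respectively. The two minima sum to at most $I/S$. By \eqref{eq:f} and $R\ge10$,
\[
f(\psi(s_1))+f(\psi(s_2))\le\frac{40\pi}{R-1}\le\frac{140}{R}.
\]
Since $\psi$ is $1$-Lipschitz, the change of $f(\psi)$ over any interval is bounded in magnitude by the integral of $1-\cos\psi$ over that interval. Apply this to the four intervals with endpoints $0,s_1,S,s_2,L$. We have $f(\psi(S))=\pi$. Also, $\psi(L)\equiv\psi_1+\zeta(\g)$, so $f(\psi(L))\ge f(\psi_1)-2\delta$. Therefore
\[
I\ge f(\psi_0)+f(\psi_1)+2\pi-2\delta-280/R,
\]
and hence
\begin{equation}\label{eq:Kbound}
L(\g)-B(\g)\ge2\pi-3\delta-280/R,\quad\forall\g\in\mathcal{K}.
\end{equation}

\emph{3) The two sets intersect.}
On $\mathcal{T}\setminus\mathcal{K}$, define
\[
\tilde\psi(\g)=\operatorname{Arg}\big(\psi_0+\Delta(S,\g)\big)-\Delta(S,\g),
\]
where $\operatorname{Arg}$ is the representative in $(-\pi,\pi)$. This real function is continuous and congruent to $\psi_0$ modulo $2\pi$.

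Suppose that $\mathcal{Z}\cap\mathcal{K}=\emptyset$. Take a partition of unity $\nu_1,\nu_2$ with supports in the open sets $\mathcal{T}\setminus\mathcal{Z}$ and $\mathcal{T}\setminus\mathcal{K}$, and set $\lambda_i=\min\{1,2\nu_i\}$. At every point, one of $\lambda_1,\lambda_2$ equals $1$. The functions $\lambda_1\tilde\theta$ and $\lambda_2\tilde\psi$, extended by zero, are continuous on $\mathcal{T}$. Thus
\[
(\theta,\psi_0)\mapsto\big(\theta-\tau\lambda_1\tilde\theta,\ \psi_0-\tau\lambda_2\tilde\psi\big),\quad0\le\tau\le1,
\]
is a homotopy from the identity of the torus to a map with image in $(\{0\}\times\mathbb{S}^1)\cup(\mathbb{S}^1\times\{0\})$. The identity has degree one, whereas a map that is not onto has degree zero. This contradiction shows that $\mathcal{Z}\cap\mathcal{K}\ne\emptyset$. At a common point, \eqref{eq:Zbound} and \eqref{eq:Kbound} give \eqref{eq:E}.

\emph{4) Conclusion.}
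By \eqref{eq:E}, there is $\g_*\in\mathcal{T}$ at which
\[
L-B>4\pi-5\delta-281/R .
\]
Since $L$ is lower semicontinuous and $B$ is continuous, this inequality holds on a neighborhood of $\g_*$ in $\M$. After shrinking the neighborhood, Lemma~\ref{lem:D} gives $D\le B+26/R$ on it. This proves \eqref{eq:lower}.

\section{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

Letting $R\to\infty$ in Theorem~\ref{thm:lower} with $\delta=0$, and using $d\le D$, we find that every continuous planner with tolerance $0$ satisfies
\[
\sup(L-d)\ge\sup(L-D)\ge4\pi\rho .
\]

Conversely, let $0<\mu\le1/10$ and $r=(1+3\mu)\rho$. Condition \eqref{eq:mu} holds, because $(1-2\mu)(1+3\mu)=1+\mu-6\mu^2>1$. By \eqref{eq:upper},
\[
L-d\le(4\pi+151\mu)(1+3\mu)\rho\le(4\pi+235\mu)\rho .
\]
At constant speed, the closed-loop vector field is bounded and continuous, and its solutions are forward unique. By the Arzel\`a--Ascoli theorem, they depend continuously on time and the initial configuration. Let $T(\g)$ be the first hitting time of $\g_d$. A compact piece of trajectory that avoids $\g_d$ stays at a positive distance from it, so the set $\{t<T(\g)\}$ is open. The closed loop is therefore a continuous planner with tolerance $0$. Letting $\mu\to0$ completes the proof.

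\end{document}
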